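# Sharing confounders, not coefficients: Minimax distributed causal inference for heterogeneous high-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for estimating the average treatment effect (ATE) from high-dimensional data often assume that all sites have the same model coefficients. In this paper, we determine what the sites actually have to share. Each of $K$ sites has $n$ patients, its own well-conditioned sub-Gaussian covariate distribution, and its own propensity score and outcome coefficients. These involve at most $s$ of the $p$ covariates at any one site, and at most $u$ covariates in the whole network. Suppose that overlap holds, that $K$ and $p$ are at most polynomial in $n$, that $s\le n^{1-\zeta}$ for a fixed $\zeta>0$, and that $p\ge u^3$. We prove that, up to logarithmic factors, root-$N$ inference with $N=Kn$ is possible if and only if
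$$\min(u,s\sqrt K)\lesssim\sqrt n .$$
An unknown common list of about $\sqrt n$ confounders is therefore enough, whereas the usual remainder bound requires $K\ll n/s^2$. The threshold is attained by a polynomial-time distributed algorithm that transfers no Hessian matrices. It is efficient when both working models are correct. It remains valid when one is wrong, provided the limiting coefficients satisfy the same sparsity and boundedness conditions. For linear outcome models with a common support and unrestricted propensity scores, we also find the minimax rate up to constants, when $p\ge u^3$ and $u\log p\log N$ is a small multiple of $n$ or less. That sharper upper bound uses exhaustive search.

**Keywords:** Causal Inference; Distribution Shift; Federated Learning; Group Sparsity; Minimax Rates

## 1. Introduction

Research networks make it possible to estimate treatment effects from the health records of many hospitals at once. The records contain many potential confounders, usually cannot leave the hospital, and describe populations that differ from site to site. Tong et al. (2025) addressed these three difficulties together. Their estimator combines high-dimensional covariate balancing (Tan, 2020; Ning et al., 2020) with second-order surrogate losses. It gives root-$N$ inference under covariate shift when the sparsity satisfies $s=o(\sqrt n)$, up to logarithmic factors.

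That method assumes that the propensity score and outcome coefficients are identical at all sites, and its authors leave varying coefficients as an open problem. Identical coefficients are hard to defend. Two hospitals may consider the same patient characteristics when prescribing a drug and weigh them quite differently. Once the coefficients vary, however, each site must learn its own from $n$ patients. The squared estimation error enters the ATE as a bias, and averaging over sites does not reduce it. The question is then whether a large network of heterogeneous sites can deliver the precision that its total sample size suggests.

Earlier work handles heterogeneity in two main ways. Xiong et al. (2021), Han et al. (2021) and Duan et al. (2022) allow site-specific parameters, mainly in low-dimensional models. In high dimensions, the standard device is a common support with site-specific coefficients. Lounici et al. (2011) gave optimal estimation rates for this model. Mitra and Zhang (2016) developed debiased group lasso inference, and Liu et al. (2021) and Cai et al. (2022) studied testing and estimation under data-sharing constraints. Even with a common support, the optimal squared error of the coefficients is at least of order $s/n$. The usual bound for an orthogonal estimator (Chernozhukov et al., 2018) is then negligible only if $K\ll n/s^2$. Restrictions of this type also appear in divide-and-conquer inference (Battey et al., 2018). To our knowledge, the minimax rate for the ATE in this model was not known.

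In this paper, we show that a common support removes this restriction, and we identify the condition that replaces it. There are three results, all under overlap and well-conditioned sub-Gaussian designs.

- Firstly, we prove a lower bound that holds even if all patient-level data are pooled. When $p\ge u^3$ and $s\log p\log N\le n/3$, every estimator has error at least of order $N^{-1/2}\{1+\min(u,s\sqrt K)/\sqrt n\}$.

- Secondly, for linear outcome models with a common support ($s=u$), we determine the minimax rate up to constants:
$$\frac1{\sqrt N}+\frac un\left(\sqrt{\frac{\log p}{K}}+\frac{\log p}{K}\right).$$
This holds when $p\ge u^3$ and $u\log p\log N\le cn$. It requires no propensity score model.

- Thirdly, we construct a polynomial-time distributed estimator for $K$ and $p$ polynomial in $n$ and $s\le n^{1-\zeta}$. It reaches the root-$N$ threshold up to logarithmic factors. It is doubly robust under the usual condition that the limiting coefficients are sparse and bounded. Each site sends $2p$ numbers in each of $O(\log^2n)$ rounds.

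Thus the sparsity exponent that Tong et al. (2025) require with identical coefficients remains sufficient when only the identity of the confounders is shared. In this larger model it is also necessary.

Several ingredients have precedents. The lower bound uses the mixture method, as in Cai and Guo (2017) and Collier et al. (2017). The scale $\sqrt{K\log p}$ is familiar from group-sparse detection (Kotekal and Gao, 2024). Our first estimator combines residual balancing (Athey et al., 2018) with pairwise comparisons in the spirit of Cai and Low (2004). Our second uses simultaneous greedy selection (Tropp et al., 2006) and higher-order bias correction with independent samples (Robins et al., 2008; Newey and Robins, 2018; Koltchinskii and Li, 2023). The main new step is to use nearly unbiased local scores to find confounders that are too weak for any single site to detect, without knowing any site's covariance matrix.

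We use the following notation. The $\ell_q$ norm of a vector is $\|\cdot\|_q$, and $\|\cdot\|$ is the Euclidean or operator norm. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. We write $\mathbb P_I$ for the average over a set $I$ of patients. The $r$-th derivative in $\eta$, evaluated in directions $v_1,\dots,v_r$, is $\partial^r f(\eta)[v_1,\dots,v_r]$. Positive constants $c$ and $C$ may change from line to line.

## 2. Methodology

The sites are independent. Site $k$ observes $n$ independent copies $Z_{ki}$ of $Z=(X,T,Y)\sim P_k$. Here $X\in\mathbb R^p$ has first coordinate $1$, $T$ is a binary treatment, and $Y=TY(1)+(1-T)Y(0)$. Let
$$\pi_k(x)=P_k(T=1\mid X=x),\qquad \mu_k(x)=\mathbb E_k(Y\mid X=x,T=1).$$
We estimate
$$\tau^*=\frac1K\sum_{k=1}^K\tau_k,\qquad \tau_k=\mathbb E_k\,Y(1).$$
The control mean is treated in the same way, and the ATE is the difference of the two.

The working models are
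$$\pi_k(x)=\{1+\exp(-x^T\theta_k)\}^{-1},\qquad \mu_k(x)=x^T\beta_k. \tag{1}$$
No relation is assumed between the values of the coefficients at different sites, or between the covariate distributions.

### 2.1 Background: Calibrated estimation

For $\eta=(\theta,\beta)\in\mathbb R^{2p}$, define
$$\psi(Z;\eta)=X^T\beta+T(1+e^{-X^T\theta})(Y-X^T\beta),\qquad \Psi_k(\eta)=\mathbb E_k\psi(Z;\eta).$$
The equation $\nabla\Psi_k(\eta_k)=0$ consists of the covariate balancing and weighted least squares equations of Tan (2020). If either model in (1) is correct at $\eta_k$, then $\Psi_k(\eta_k)=\tau_k$.

Evaluating $\psi$ at an estimate $\hat\eta_k$ leaves a bias bounded by a multiple of $\|\hat\eta_k-\eta_k\|^2$. This error has two sources. One is noise in the coefficients that are fitted, which a site can correct by itself. The other is the omission of weak confounders, which requires collaboration.

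### 2.2 Balancing method

Our first estimator assumes only the linear outcome model. It serves to identify the exact rate, and is not designed to save computation or communication. For weights $\gamma=(\gamma_{ki})$, let
$$r_k(\gamma)=\frac1n\sum_{i=1}^n(1-\gamma_{ki}T_{ki})X_{ki}.$$

**Algorithm 1** (Network balancing with pairwise comparison)

*Require:* $u$, the overlap constant $c_0$, a large constant $C_0$, and preliminary weights $\gamma^0$ that depend only on covariates and treatments. The choice $\gamma^0\equiv1$ is allowed.

1. Let $\hat\gamma$ minimize $\sum_{k,i}T_{ki}(\gamma_{ki}-\gamma^0_{ki})^2$ subject to $0\le\gamma_{ki}\le1/c_0$ and
$$\max_j\frac1K\sum_k r_{kj}(\gamma)^2\le\frac{C_0}{n}\Big(1+\frac{\log p}K\Big). \tag{2}$$
Set $\hat\gamma=0$ if the constraints are infeasible.
2. For $|A|\le2u$, let $\hat\beta_k(A)$ be a least squares fit on covariates $A$ among the treated patients of site $k$. Set
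$$\hat\tau(A)=\frac1K\sum_k\Big\{\frac1n\sum_i\hat\gamma_{ki}T_{ki}Y_{ki}+r_k(\hat\gamma)^T\hat\beta_k(A)\Big\}.$$
3. Among sets of size $u$, let $\hat A$ minimize $\operatorname{osc}(A)=\max_{|A'|=u}|\hat\tau(A\cup A')-\hat\tau(A)|$. Return $\hat\tau=\hat\tau(\hat A)$.

Constraint (2) controls the squared imbalance of each covariate averaged over the network. Imposing balance separately at each site would cost a factor $\sqrt{\log p}$ in our bound when $K$ is large.

### 2.3 Proposed distributed method

Fix $\zeta\in(0,1/2]$ and put $m=\lceil6/\zeta^2\rceil$. Let $R=\lceil\log^2n\rceil$ if $u\le n^{1-\zeta}$, and $R=0$ otherwise. Each site reserves $\lfloor n/\log n\rfloor$ patients and divides them into equal auxiliary folds, as many as the algorithms below require. There are $O(\log^2n)$ such folds, so each has size $n'\ge cn/\log^3n$. The remaining $n_1=n(1-o(1))$ patients form the main fold $I_*$.

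Each site first computes a pilot estimate on one auxiliary fold $I$. Let $[t]$ denote $t$ clipped to $[-L,L]$, where $L$ is the constant in Section 3.1. Let $\phi$ equal $e^{-t}$ on $[-L,L]$ and satisfy $\phi''(t)=e^{-[t]}$ everywhere. With $\lambda=n^{-1/2}\log^3n$, compute
$$\begin{aligned}
\check\theta&\in\arg\min_\theta\ \mathbb P_I\{(1-T)X^T\theta+T\phi(X^T\theta)\}+\lambda\|\theta\|_1,\\
\check\beta&\in\arg\min_\beta\ \tfrac12\mathbb P_I\{Te^{-[X^T\check\theta]}(Y-X^T\beta)^2\}+\lambda\|\beta\|_1 ,
\end{aligned}\tag{3}$$
taking zero if no minimizer exists. The pilot $\hat\eta_k=(\hat\theta_k,\hat\beta_k)$ keeps the $s$ largest entries of each in absolute value.

The next algorithm imitates a preconditioned iteration for the *population* equations on a set $B$ of covariates. A subscript $B$ selects these covariates in both blocks of a vector or matrix. Vectors indexed by $B$ are padded with zeros.

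**Algorithm 2** (Nearly unbiased local calculations at site $k$)

*Require:* $\hat\eta_k$ and a set $B$ containing the supports of both its blocks.

1. On an unused fold $I$, compute the Moore–Penrose inverse $M$ of $\{\mathbb P_I\partial^2\psi(Z;\hat\eta_k)\}_B$.
2. For a fold $I$ and vectors $\delta_1,\dots,\delta_m$, write
$$\hat F_I(\delta_1,\dots,\delta_m)=\sum_{r=0}^m\frac1{r!}\,\mathbb P_I\,\partial^{r+1}\psi(Z;\hat\eta_k)[\,\cdot\,,\delta_1,\dots,\delta_r]\in\mathbb R^{2p}.$$
3. A *draw of level $0$* is the zero vector. To make a *draw of level $t+1$*, make $m$ draws $\delta_1,\dots,\delta_m$ of level $t$ from disjoint unused folds. Take one more unused fold $I$, and return $\delta_1-M\hat F_I(\delta_1,\dots,\delta_m)_B$.
4. A *score replicate* is $\hat F_I(\delta_1,\dots,\delta_m)$, computed from $m$ new draws of level $m$ and an unused fold $I$.
5. The *effect estimate*, computed from $m$ new draws of level $m$, is
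$$\tilde\tau_k=\sum_{r=0}^m\frac1{r!}\,\mathbb P_{I_*}\partial^r\psi(Z;\hat\eta_k)[\delta_1,\dots,\delta_r].$$

The arguments of every multilinear term are independent. Their noise therefore contributes variance but no bias.

**Algorithm 3** (Distributed confounder selection and final estimate)

1. Compute the pilots and set $A=\emptyset$. Throughout, let $B_k=A\cup\operatorname{supp}(\hat\theta_k)\cup\operatorname{supp}(\hat\beta_k)$.
2. Repeat the following $R$ times.
   - Site $k$ starts Algorithm 2 with $B=B_k$ and computes two score replicates, using the same $M$. It sends their coordinatewise product to the lead site.
   - The lead site averages the products. It adds to $A$ the $u$ covariates with the largest averages in the $\theta$-block, and the $u$ with the largest averages in the $\beta$-block. It then broadcasts $A$.
3. Site $k$ starts Algorithm 2 once more with $B=B_k$. It sends $\tilde\tau_k$ and the sample variance $\hat V_k$ of $\psi(Z;\hat\eta_k)$ on $I_*$.
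4. Return $\tilde\tau=K^{-1}\sum_k\tilde\tau_k$ and $\hat V=K^{-1}\sum_k\hat V_k$.

For fixed $\zeta$, the algorithm solves two convex programs per site and otherwise performs polynomially many arithmetic operations.

## 3. Theoretical Results

### 3.1 Assumptions

Fix $c_0\in(0,1/10]$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. Let $2\le s\le u\le p$. The estimators may use $c_0$, $L$, $s$ and $u$. All constants depend only on $c_0$, $L$ and, where it appears, $\zeta$.

**Assumption 1 (Unconfoundedness and overlap)** *At every site, $\{Y(0),Y(1)\}\perp\!\!\!\perp T\mid X$ and $c_0\le\pi_k(X)\le1-c_0$.*

**Assumption 2 (Design)** *At every site and for every unit vector $v$, $\mathbb E_k(v^TX)^2\ge1/L$ and $\|v^TX\|_{\psi_2}\le L$.*

Neither the covariance matrices nor their inverses need to be sparse, known, or similar across sites. Each upper bound uses one of the next two assumptions.

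**Assumption 3 (Linear outcomes)** *At every site, $\mu_k(x)=x^T\beta_k$ with $\|\beta_k\|\le L$. Given $X$ and $T=1$, the error $\varepsilon=Y-\mu_k(X)$ has sub-Gaussian norm at most $L$. Moreover, $|\bigcup_k\operatorname{supp}(\beta_k)|\le u$.*

**Assumption 4 (Working models)** *At every site there is $\eta_k=(\theta_k,\beta_k)$ with $\nabla\Psi_k(\eta_k)=0$ for which at least one model in (1) is correct. Also $|X^T\theta_k|\le L$ almost surely, $\|\beta_k\|\le L$ and $\|TY\|_{\psi_2}\le L$. The sets $S_k=\operatorname{supp}(\theta_k)\cup\operatorname{supp}(\beta_k)$ satisfy $|S_k|\le s$ and $|\bigcup_kS_k|\le u$.*

If both models are correct, the true coefficients solve $\nabla\Psi_k=0$. If one is wrong, Assumption 4 requires its limiting coefficients to be sparse, as in Tan (2020) and Tong et al. (2025).

### 3.2 Minimax lower bound

Define
$$\mathfrak r(t)=\frac tn\left(\sqrt{\frac{\log p}K}+\frac{\log p}K\right).$$

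**Theorem 1** *Let $\mathcal P$ be the class of networks that satisfy Assumptions 1–4 with both models correct at every site. Suppose that $p\ge u^3$, that $s\log p\log N\le n/3$, and that $n$ and $p$ are sufficiently large. Then*
$$\inf_{\bar\tau}\sup_{\mathcal P}\ \Pr\left[|\bar\tau-\tau^*|\ge c\left\{\frac1{\sqrt N}+\mathfrak r(s)+\frac{\min(u,s\sqrt K)}{\sqrt{nN}}\right\}\right]\ge\frac14,$$
*where the infimum is over all functions of the pooled data. The same bound holds for the ATE.*

When $u\ge s\sqrt K$, the last term equals $s/n$. A network whose supports overlap this little has, up to logarithms, the same bias as a single site.

### 3.3 Exact rate when the outcome model is correctly specified

**Theorem 2** *Suppose that Assumptions 1–3 hold and $u\log p+\log K\le cn$ for a small enough $c$. With probability at least $1-C/p-Ce^{-cn}$, Algorithm 1 satisfies*
$$|\hat\tau-\tau^*-\mathcal L|\le C\,\mathfrak r(u),\qquad 
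\mathcal L=\frac1N\sum_{k,i}\{\mu_k(X_{ki})-\tau_k+\hat\gamma_{ki}T_{ki}\varepsilon_{ki}\}.$$
*Moreover, $\mathbb E\mathcal L^2\le C/N$. If $n,p\to\infty$ and $N^{-1}\sum_{k,i}T_{ki}\{\gamma^0_{ki}-1/\pi_k(X_{ki})\}^2\to0$ in probability, then replacing $\hat\gamma_{ki}$ by $1/\pi_k(X_{ki})$ changes $\mathcal L$ by $o_P(N^{-1/2})$.*

Take $s=u$, $p\ge u^3$ and $u\log p\log N\le cn$, with $n,p\to\infty$. Theorems 1 and 2 then show that the minimax rate in probability under Assumptions 1–3 is exactly $N^{-1/2}+\mathfrak r(u)$. In this range, root-$N$ estimation is possible if and only if
$$u^2\log p=O(n)\qquad\text{and}\qquad u\log p=O(\sqrt N).$$
The second condition is the familiar one for a single pooled sample. The first is the entire additional cost of heterogeneous coefficients. Assuming a sparse logistic propensity score does not improve the rate.

### 3.4 Asymptotic distribution when either model may be misspecified

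Let $V=K^{-1}\sum_k\operatorname{Var}_k\psi(Z;\eta_k)$. Put $\bar u=\min(u,s\sqrt K)$ if $u\le n^{1-\zeta}$, and $\bar u=s\sqrt K$ otherwise.

**Theorem 3** *Suppose that Assumptions 1, 2 and 4 hold, that $\max(p,K)\le n^{1/\zeta}$, and that $s\le n^{1-\zeta}$. There is a constant $C_1$ such that, for all large $n$, with probability at least $1-1/n$, Algorithm 3 satisfies*
$$\left|\tilde\tau-\tau^*-\frac1K\sum_k\{\mathbb P_{I_*}\psi(Z_k;\eta_k)-\tau_k\}\right|\le\frac{\log^{C_1}n}{\sqrt N}\left(\frac{\bar u}{\sqrt n}+n^{-\zeta/3}\right). \tag{4}$$
*If, in addition, $\min(u,s\sqrt K)\log^{C_1}n=o(\sqrt n)$ and $V$ is bounded away from zero, then*
$$\sqrt{N/\hat V}\,(\tilde\tau-\tau^*)\ \rightsquigarrow\ \mathcal N(0,1).$$

When both models are correct at every site,
$$V=\frac1K\sum_k\left[\mathbb E_k\frac{\operatorname{Var}_k(Y\mid X,T=1)}{\pi_k(X)}+\operatorname{Var}_k\mu_k(X)\right].$$
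This is the efficiency bound of Hahn (1998) for fixed site sizes. Inference on the ATE follows by subtracting the expansions for the two arms, using a common main fold.

Theorems 1 and 3 together give the main conclusion.

**Corollary 4** *Consider the class defined by Assumptions 1, 2 and 4. Let $n,p\to\infty$ with $u^3\le p\le n^{1/\zeta}$, $K\le n^{1/\zeta}$ and $s\le n^{1-\zeta}$.*

1. *If $\min(u,s\sqrt K)\log^{C_1}n=o(\sqrt n)$, a polynomial-time distributed estimator is uniformly root-$N$ consistent.*
2. *If $\min(u,s\sqrt K)/\sqrt n\to\infty$, no estimator is uniformly root-$N$ consistent, even with pooled data and both models correct.*
3. *If $u\le n^{1-\zeta}$ or $u\ge s\sqrt K$, the minimax rate is $N^{-1/2}\{1+\min(u,s\sqrt K)/\sqrt n\}$ up to a power of $\log n$.*

## 4. Conclusion

Under the conditions above, root-$N$ causal inference does not require the sites to agree on any coefficient. It requires, up to logarithms, either a small network ($K\lesssim n/s^2$) or a short common list of confounders ($u\lesssim\sqrt n$). Unknown covariate shift within Assumption 2 does not change this threshold, since the lower bound uses nearly identity covariance matrices.

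Some questions remain. For $n^{1-\zeta}<u<s\sqrt K$, we have shown that root-$N$ estimation fails whenever $\min(u,s\sqrt K)\gg\sqrt n$, but we have not determined the exact rate. Algorithm 3 uses more communication rounds than the method of Tong et al. (2025). Its number of folds also grows very quickly as $\zeta$ decreases. It establishes what is achievable in polynomial time, and we have not evaluated it numerically. A practical implementation would need a lower-order correction and data-driven choices of $s$ and $u$.

## Appendix A. Proofs and Technical Details

Besides the usual sub-Gaussian and Bernstein inequalities, we use two known results.

The first is a restricted eigenvalue bound (Loh and Wainwright, 2012, supplement, Lemmas 13 and 15). Take $n'$ independent copies of a centered $p$-vector whose sub-Gaussian norm is bounded and whose covariance eigenvalues are bounded below. If $\log p\le cn'$, then with probability at least $1-Ce^{-cn'}$ their Gram matrix satisfies
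$$v^T\hat\Sigma v\ge c\|v\|^2-C\frac{\log p}{n'}\|v\|_1^2\qquad\text{for all }v. \tag{5}$$
Under Assumptions 1 and 2 this applies to $\hat\Sigma=\mathbb P_I(TXX^T)$. Indeed, multiplying $TX$ by an independent random sign centers it without changing $\hat\Sigma$.

The second is the Marcinkiewicz–Zygmund inequality. For independent centered variables and $q\ge2$,
$$\Big\|\sum_iU_i\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_i\|U_i\|_{L^q}^2\Big)^{1/2}. \tag{6}$$

### A.1 Proof of Theorem 1

**A family of site distributions.** Let $a\in\mathbb R^{p-1}$ satisfy $\|a\|^2\le1/(24\log N)$. Take independent $T\sim\text{Bernoulli}(1/2)$, $U\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_{p-1})$. Set
$$w=2T-1+U,\qquad \tilde X=wa+\xi,\qquad X=(1,\tilde X).$$
Let $Y=U$ if $T=1$, and let $Y$ be an independent standard normal variable if $T=0$. Call this law $P_a$.

Since $\tilde X\mid T\sim\mathcal N((2T-1)a,I+aa^T)$, Gaussian conditioning gives
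$$\operatorname{logit}\pi(X)=\frac{2a^T\tilde X}{1+\|a\|^2},\qquad 
Y\mid X,T=1\sim\mathcal N\!\left(\frac{a^T\tilde X-\|a\|^2}{1+\|a\|^2},\ \frac1{1+\|a\|^2}\right).$$

Let $P_a'$ be $P_a$ conditioned on $|a^T\tilde X|\le1$. The excluded event has probability at most $2\exp\{-1/(12\|a\|^2)\}\le2N^{-2}$. Conditioning leaves the displayed conditional laws unchanged. Generate potential outcomes from the two conditional outcome laws, independently of $T$ given $X$.

Under $P_a'$, both models are correct, with support in the intercept and $\operatorname{supp}(a)$. The logit is bounded by $2$. The vector $\tilde X$ is symmetric, has bounded sub-Gaussian norm, and has covariance at least $I/2$ for large $n$. Hence all the site-level assumptions hold. By symmetry,
$$\mathbb E\,Y(1)=-\frac{\|a\|^2}{1+\|a\|^2},\qquad \mathbb E\,Y(0)=0. \tag{7}$$

**The prior.** Put $s'=s-1$. Take an integer $1\le G\le(u-1)/s'$ and a number $0<x\le\log p$. Form $Gs'$ disjoint blocks of $b=\lfloor(p-1)/(Gs')\rfloor$ coordinates, indexed by $(l,g)\in[s']\times[G]$. Choose one coordinate $J(l,g)$ uniformly and independently from each block. These choices are common to all sites. Site $k$ has law $P'_{a_k}$, where
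$$a_k=\sqrt{\frac{x}{8n}}\ \sum_{l=1}^{s'}\sigma_{kl}\,e_{J(l,g_{kl})}.$$
Here the $\sigma_{kl}$ are independent random signs, and the $g_{kl}$ are independent and uniform on $[G]$.

We have $\|a_k\|^2=s'x/(8n)\le1/(24\log N)$, so every such network belongs to $\mathcal P$. By (7), its $\tau^*$ and its ATE are at most $-sx/(24n)$. Both equal zero for the null network, in which all $a_k=0$.

**Distance to the null.** Replacing each $P'_{a_k}$ by $P_{a_k}$ changes the joint law by at most $2/N$ in total variation. Now reveal all the variables $U_{ki}$, and condition on the treatments, the $U_{ki}$ and the outcomes. Their law does not depend on the $a_k$.

With $w_k=(w_{k1},\dots,w_{kn})$, the event $\max_k\|w_k\|^2\le8n$ has probability at least $1-Ke^{-cn}$. This tends to one under the stated conditions. On this event, the conditional $\chi^2$ divergence of the mixture from the null satisfies
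$$1+\chi^2=\mathbb E\exp\Big(\sum_k\|w_k\|^2a_k^Ta_k'\Big),$$
where the prime denotes an independent draw from the prior.

Let $t_l=\#\{g:J(l,g)=J'(l,g)\}$. Averaging over the signs and the $g_{kl}$ bounds the conditional expectation given $(J,J')$ by
$$\prod_l\Big\{1+\frac{t_l}{G^2}(\cosh x-1)\Big\}^K\le Q^{\sum_lt_l},\qquad Q=\Big(1+\frac{\cosh x-1}{G^2}\Big)^K.$$
The sum $\sum_lt_l$ is $\text{Binomial}(Gs',1/b)$, and $Gs'/b\le2u^2/p\le2p^{-1/3}$. Therefore $1+\chi^2\le\exp(2p^{-1/3}Q)$.

If $Q\le p^{1/6}$, the total variation distance between the mixture and the null is thus at most $1/2$ for large $n$ and $p$. Le Cam's inequality then shows that every estimator has error at least $sx/(48n)$ with probability at least $1/4$ on some network in $\mathcal P$.

**Choice of $G$ and $x$.** First take $G=1$ and $x=\frac16\max\{\sqrt{\log p/K},\ \log p/K\}$. Since $\log\cosh x\le\min(x,x^2/2)$, we have $Q\le p^{1/6}$. This gives the term $\mathfrak r(s)$.

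Next take $G=\lfloor(u-1)/s'\rfloor$ and $x=\min(1,G/\sqrt K)$. Since $\cosh x-1\le x^2$, we have $Q\le e\le p^{1/6}$. As $Gs'\ge u/4$, this gives the term
$$\frac{\min(s,u/\sqrt K)}{n}=\frac{\min(u,s\sqrt K)}{\sqrt{nN}}.$$

Finally, shift the treated mean of the null network by $1/(2\sqrt N)$. The Kullback–Leibler divergence is $1/16$, which gives the term $N^{-1/2}$. The largest of the three terms is at least one third of their sum. ∎

### A.2 Proof of Theorem 2

Let $S$ be a set of size $u$ that contains every $\operatorname{supp}(\beta_k)$, and let $\gamma^*_{ki}=1/\pi_k(X_{ki})$.

Each $r_{kj}(\gamma^*)$ is an average of $n$ independent centered sub-Gaussian variables. Hence $\mathbb E\exp\{cn\,r_{kj}(\gamma^*)^2\}\le2$. By independence across sites,
$$\Pr\Big\{cn\sum_kr_{kj}(\gamma^*)^2>K+2\log p\Big\}\le p^{-2}.$$
So $\gamma^*$ is feasible with probability at least $1-1/p$, provided $C_0$ is large.

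Let $\hat\Sigma_k=n^{-1}\sum_iT_{ki}X_{ki}X_{ki}^T$. By (5) and a union bound over sites, with probability at least $1-Ce^{-cn}$, every principal submatrix of size at most $2u$ of every $\hat\Sigma_k$ has smallest eigenvalue at least $c$. Condition on all covariates and treatments, and suppose that both events hold.

Write $r_k=r_k(\hat\gamma)$. If $A\supseteq S$ and $|A|\le2u$, substituting $TY=T(X^T\beta_k+\varepsilon)$ gives the identity
$$\hat\tau(A)=\tau^*+\mathcal L+\xi(A),\qquad 
\xi(A)=\frac1N\sum_{k,i}r_{k,A}^T(\hat\Sigma_{k,AA})^{-1}X_{ki,A}T_{ki}\varepsilon_{ki}.$$
Conditionally, $\xi(A)$ is centered and sub-Gaussian. By (2), its variance proxy is at most
$$\frac C{NK}\sum_kr_{k,A}^T(\hat\Sigma_{k,AA})^{-1}r_{k,A}\le\frac{Cu}{Nn}\Big(1+\frac{\log p}K\Big).$$
There are at most $p^{2u}$ such sets. With probability at least $1-C/p$, therefore,
$$\xi^*:=\max_{A\supseteq S,\ |A|\le2u}|\xi(A)|\le C\sqrt{u\log p}\,\sqrt{\frac u{Nn}\Big(1+\frac{\log p}K\Big)}\le C\,\mathfrak r(u).$$

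Now $\operatorname{osc}(\hat A)\le\operatorname{osc}(S)\le2\xi^*$. It follows that
$$|\hat\tau(\hat A)-\tau^*-\mathcal L|\le|\hat\tau(\hat A)-\hat\tau(\hat A\cup S)|+|\xi(\hat A\cup S)|\le3\xi^*.$$

The weights are bounded and do not depend on the outcomes, so $\mathbb E\mathcal L^2\le C/N$.

For the last assertion, note that $\hat\gamma$ is a projection onto a convex set. When this set contains $\gamma^*$,
$$\sum T(\hat\gamma-\gamma^*)^2\le\sum T(\gamma^0-\gamma^*)^2=o_P(N).$$
The conditional variance of $N^{-1}\sum(\hat\gamma-\gamma^*)T\varepsilon$ is then $o_P(1/N)$. ∎

### A.3 Lemmas for the distributed estimator

We now work under the assumptions of Theorem 3, with $n$ large. Put $\rho=n^{-\zeta/3}$. Since $N\le n^{2/\zeta}$, we have $\rho^m\le1/N$. Every working set satisfies $|B_k|\le Cn^{1-\zeta}\log^2n$.

We write $U\prec b$ if, for each fixed $\kappa$, there is $C$ such that
$$\|U\|_{L^q}\le b\log^Cn\qquad\text{for }2\le q\le\kappa\log n.$$
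These bounds are uniform over sites, rounds, distributions and the deterministic vectors involved. The relation is preserved by products, by Hölder's inequality. By (6), an average of $n'$ independent centered variables that are $\prec b$ is $\prec bn^{-1/2}$.

An event is *overwhelming* if its probability is at least $1-n^{-\kappa}$ for any prescribed $\kappa$, with constants allowed to depend on $\kappa$. By Markov's inequality, $U\prec b$ implies that $|U|\le b\log^Cn$ is overwhelming. We will intersect only polynomially many such events.

In the following lemmas we fix a site and suppress $k$ where convenient.

**Lemma 5 (Smoothness)** *Let $\|\eta-\eta_k\|\le1/\log n$ and $0\le r\le m+2$. For unit vectors $v_1,\dots,v_r$,*
$$\partial^r\psi(Z;\eta)[v_1,\dots,v_r]\prec1,\qquad |\partial^r\Psi_k(\eta)[v_1,\dots,v_r]|\le C.$$
*The Hessian at $\eta_k$ has the form*
$$H=\begin{pmatrix}\Gamma&W\\W&0\end{pmatrix},$$
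*where $\|\Gamma\|\le C$ and $cI\preceq W\preceq CI$. Also $\|(H_B)^{-1}\|\le C$ for every $B$.*

**Proof** Each derivative is a sum of boundedly many terms. Each term is a product of boundedly many factors $T$, $TY$ or $X^Tv$ with $\|v\|\le C$, and at most one factor $e^{-X^T\theta}$. The former have $L^q$ norms at most $C\sqrt q$. For the latter,
$$\|e^{-X^T\theta}\|_{L^q}\le\exp\{L+C\|\theta-\theta_k\|+Cq\|\theta-\theta_k\|^2\}.$$
Hölder's inequality proves both bounds and justifies differentiation under the expectation.

Direct calculation gives
$$W=\mathbb E_k(Te^{-X^T\theta_k}XX^T),\qquad \Gamma=\mathbb E_k\{Te^{-X^T\theta_k}(Y-X^T\beta_k)XX^T\}.$$
The eigenvalue bounds follow from Assumptions 1, 2 and 4. Finally,
$$(H_B)^{-1}=\begin{pmatrix}0&W_B^{-1}\\W_B^{-1}&-W_B^{-1}\Gamma_BW_B^{-1}\end{pmatrix}.\qquad ∎$$

**Lemma 6 (Initial estimator and preconditioner)** *With overwhelming probability,*
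$$\|\hat\eta_k-\eta_k\|\le\sqrt{s/n}\,\log^4n\le\rho.$$
*Given such a pilot and a working set $B$ determined by earlier folds, with overwhelming probability $M$ is invertible and $\|M^{-1}-H_B\|\le C\rho$. In particular, $\|M\|\le C$.*

**Proof** Write $\|v\|_I^2=\mathbb P_I\{T(X^Tv)^2\}$. The coordinates of $\nabla\psi(Z;\eta_k)$ are centered and sub-exponential. The following events are therefore overwhelming:

- inequality (5) holds;
- $\|\mathbb P_I\nabla\psi(Z;\eta_k)\|_\infty\le\lambda/2$;
- $\max_{i\in I}|T_i(Y_i-X_i^T\beta_k)|\le C\sqrt{\log n}$.

Since $\phi''\ge e^{-L}$, the first objective in (3) is coercive on these events. Comparing its values at $\check\theta$ and $\theta_k$ shows that $\Delta=\check\theta-\theta_k$ satisfies
$$c\|\Delta\|_I^2+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt s\,\|\Delta\|+t \tag{8}$$
with $t=0$.

More generally, suppose (8) holds with $0\le t\le C\lambda^2s\log n$. Then $\|\Delta\|_1\le4\sqrt s\|\Delta\|+2t/\lambda$. Substitute this in (5), and use $s\log n\log p/n'\to0$. We obtain $c\|\Delta\|^2\le\|\Delta\|_I^2+t$. Together with (8), this gives
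$$\|\Delta\|^2+\|\Delta\|_I^2\le C(\lambda^2s+t). \tag{9}$$

Now take $\Delta=\check\beta-\beta_k$. The weights in the second objective are at least $e^{-L}$, and they differ from $e^{-X^T\theta_k}$ by at most $e^L|X^T(\check\theta-\theta_k)|$. The same comparison therefore has one extra term, bounded by
$$C\sqrt{\log n}\,\|\check\theta-\theta_k\|_I\|\Delta\|_I\le\tfrac14e^{-L}\|\Delta\|_I^2+C\lambda^2s\log n.$$
Thus (8) and (9) hold with $t=C\lambda^2s\log n$. Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector. This proves the first claim.

For the second claim, consider the single-patient event
$$\mathcal E=\big\{e^{-X^T\hat\theta_k}(1+|T(Y-X^T\hat\beta_k)|)\le\log n\big\},$$
which is overwhelming. For a unit vector $v$, the variable $1_{\mathcal E}\,\partial^2\psi(Z;\hat\eta_k)[v,v]$ has sub-exponential norm at most $C\log n$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere in dimension $2|B|$. The truncated empirical Hessian is then within
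$$C\log n\sqrt{(|B|+\log n)/n'}\le\rho$$
of its expectation in operator norm.

With overwhelming probability, no patient in the fold is truncated. Truncation changes the expectation by at most $C/n$, by the Cauchy–Schwarz inequality. Finally, $\|\partial^2\Psi_k(\hat\eta_k)-H\|\le C\rho$ by Lemma 5. ∎

For the next two lemmas, condition on all data used up to and including the calculation of $M$. Suppose that the conclusions of Lemma 6 hold. Define the conditionally deterministic quantities
$$F(\delta)=\sum_{r=0}^m\frac1{r!}\partial^{r+1}\Psi_k(\hat\eta_k)[\,\cdot\,,\delta,\dots,\delta],$$
$$\delta^{(0)}=0,\qquad\delta^{(t+1)}=\delta^{(t)}-MF(\delta^{(t)})_B,$$
$$e=\hat\eta_k+\delta^{(m)}-\eta_k,\qquad g=F(\delta^{(m)}).$$

**Lemma 7 (Local bias correction)**

1. *We have $\|e\|\le C\rho$, $\|g_B\|\le C/N$ and $\|g-He\|\le C(\rho\|e\|+1/N)$.*
2. *A score replicate $\hat g$ has mean $g$, and $\hat g_j-g_j\prec n^{-1/2}$ for every coordinate $j$.*
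3. *The variable $\tilde\tau_k-\mathbb P_{I_*}\psi(Z;\eta_k)$ has mean at most $C(\|e\|^2+1/N)$ in absolute value. Its deviation from its mean is $\prec\rho n^{-1/2}$.*

**Proof** *First claim.* Since $\nabla\Psi_k(\eta_k)=0$, we have $\|F(0)\|\le C\rho$. On any ball of radius $C\rho$ about zero, the Jacobian of $F$ is $H+O(\rho)$ in operator norm. Let $\bar H$ be the average of its $B$-block along the segment from $\delta^{(t)}$ to $\delta^{(t+1)}$. Then
$$F(\delta^{(t+1)})_B=(I-\bar HM)F(\delta^{(t)})_B,\qquad\|I-\bar HM\|\le C\rho.$$
Induction over the fixed number of steps gives $\|\delta^{(t)}\|\le C\rho$ and $\|F(\delta^{(t)})_B\|\le C\rho^{t+1}$ for $t\le m$.

By Taylor's theorem and Lemma 5,
$$\|g-\nabla\Psi_k(\eta_k+e)\|\le C\rho^{m+1},\qquad\|\nabla\Psi_k(\eta_k+e)-He\|\le C\|e\|^2.$$
The first claim follows.

*Second claim.* We show by induction that a draw of level $t$ has mean $\delta=\delta^{(t)}$, and that every fixed unit projection of its error is $\prec n^{-1/2}$. This is trivial at level zero.

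Let $\delta_1,\dots,\delta_m$ be independent draws with these properties. Summing over their $2|B|$ coordinates gives $\|\delta_i-\delta\|\prec\sqrt{|B|/n}$, so $\|\delta_i\|\prec\rho$. Independence and multilinearity give $\mathbb E\hat F_I(\delta_1,\dots,\delta_m)=F(\delta)$.

For a unit vector $v$, with all derivatives taken at $\hat\eta_k$, we have
$$\begin{aligned}
&\mathbb P_I\partial^{r+1}\psi[v,\delta_1,\dots,\delta_r]-\partial^{r+1}\Psi_k[v,\delta,\dots,\delta]\\
&\quad=(\mathbb P_I\partial^{r+1}\psi-\partial^{r+1}\Psi_k)[v,\delta_1,\dots,\delta_r]\\
&\qquad+\sum_{i=1}^r\partial^{r+1}\Psi_k[v,\delta_1,\dots,\delta_{i-1},\delta_i-\delta,\delta,\dots,\delta].
\end{aligned}\tag{10}$$
For the first term on the right, condition on the draws. Lemma 5 and (6) then show that it is $\prec\rho^rn^{-1/2}$.

For the $i$-th summand, condition on $\delta_1,\dots,\delta_{i-1}$. It becomes a fixed linear functional of $\delta_i-\delta$, with norm at most $C\rho^{r-i}\prod_{j<i}\|\delta_j\|$. So it is $\prec\rho^{r-1}n^{-1/2}$.

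Consequently, $v^T\{\hat F_I-F(\delta)\}\prec n^{-1/2}$. Since $\|M\|\le C$, this completes the induction. Applying the same bound at level $m$ proves the claim.

*Third claim.* The mean of $\tilde\tau_k$ is the Taylor polynomial of $\Psi_k$ of degree $m$ about $\hat\eta_k$, evaluated at $\hat\eta_k+\delta^{(m)}$. It equals
$$\Psi_k(\eta_k+e)+O(\rho^{m+1})=\Psi_k(\eta_k)+O(\|e\|^2+1/N).$$

For the fluctuation, Lemma 5 gives $\psi(Z;\hat\eta_k)-\psi(Z;\eta_k)\prec\rho$. Its centered average on $I_*$ is therefore $\prec\rho n^{-1/2}$. For the terms of order $r\ge1$, use (10) without the argument $v$. All resulting terms are $\prec\rho n^{-1/2}$ by the bounds above, except possibly $\nabla\Psi_k(\hat\eta_k)^T(\delta_1-\delta)$. This term satisfies the same bound because $\|\nabla\Psi_k(\hat\eta_k)\|\le C\rho$. ∎

We next measure what a working set omits. Let $\Pi$ be the projection onto vectors supported on $B$, in the inner product defined by $W$. Put
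$$\theta^\perp=\theta_k-\Pi\theta_k,\qquad\beta^\perp=\beta_k-\Pi\beta_k,$$
$$\Phi_{\theta,k}=\theta^{\perp T}W\theta^\perp,\qquad\Phi_{\beta,k}=\beta^{\perp T}W\beta^\perp.$$
Both quantities are nonincreasing in $B$. Write $g=(g_\theta,g_\beta)$ and $e=(e_\theta,e_\beta)$. Let $S$ be a set of size $u$ that contains every $S_k$.

**Lemma 8 (Omitted confounders)** *We have*
$$\begin{aligned}
\|e\|^2&\le C(\Phi_{\theta,k}+\Phi_{\beta,k}+N^{-2}),\\
\|g_\beta+W\theta^\perp\|^2&\le C(\rho^2\Phi_{\theta,k}+\rho^2\Phi_{\beta,k}+N^{-2}),\\
\|g_\theta+W\beta^\perp\|^2&\le C(\Phi_{\theta,k}+\rho^2\Phi_{\beta,k}+N^{-2}).
\end{aligned}\tag{11}$$
*Moreover, $\|(W\theta^\perp)_S\|^2\ge c\,\Phi_{\theta,k}$, and adding a set $J$ to $B$ decreases $\Phi_{\theta,k}$ by at least $c\|(W\theta^\perp)_J\|^2$. The last two statements also hold for $\beta$.*

**Proof** Put $\omega=\rho\|e\|+1/N$. By Lemma 7,
$$g_\beta=We_\theta+O(\omega),\qquad g_\theta=\Gamma e_\theta+We_\beta+O(\omega),\qquad g_B=O(\omega).$$
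The vectors $e_\theta+\theta^\perp$ and $e_\beta+\beta^\perp$ are supported on $B$, while $W\theta^\perp$ and $W\beta^\perp$ vanish on $B$. Inverting $W_B$ therefore gives
$$\|e_\theta+\theta^\perp\|\le C\omega,\qquad\|e_\beta+\beta^\perp\|\le C(\|e_\theta\|+\omega).$$
Absorbing the term $C\rho\|e\|$ proves the first line of (11). Substitution proves the other two.

Next, let $v=W\theta^\perp$. The vector $\theta^\perp$ is supported on $B\cup S$, and $v_B=0$. Hence
$$\Phi_{\theta,k}=(\theta^\perp_S)^Tv_S\le C\Phi_{\theta,k}^{1/2}\|v_S\|.$$
Finally, subtracting $v_J/\|W\|$ from $\theta^\perp$ reduces its squared $W$-norm by at least $\|v_J\|^2/\|W\|$. The argument for $\beta$ is identical. ∎

### A.4 Proof of Theorem 3 and Corollary 4

We argue round by round, conditionally on earlier folds and on the current matrices $M$. The sites are independent under this conditioning, and Lemma 6 holds at all of them with overwhelming probability. Let $\Phi_\theta$ and $\Phi_\beta$ be the averages over sites of $\Phi_{\theta,k}$ and $\Phi_{\beta,k}$.

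Each $B_k$ contains the support of the pilot. At every stage, therefore,
$$\Phi_\theta+\Phi_\beta\le C(s/n)\log^8n. \tag{12}$$

**Accuracy of the selection statistics.** Fix one of the two blocks. Let $E_j=K^{-1}\sum_kg_{kj}^2$, and let $\hat E_j=K^{-1}\sum_k\hat g_{kj}\hat g'_{kj}$ be the average received by the lead site.

By Lemma 7, the variables $\hat g_{kj}\hat g'_{kj}-g_{kj}^2$ are independent, centered, and $\prec|g_{kj}|n^{-1/2}+n^{-1}$. Inequality (6) gives
$$\hat E_j-E_j\prec\sqrt{\frac{E_j}{nK}}+\frac1{n\sqrt K}.$$
With overwhelming probability, it follows that for all $j$
$$|\hat E_j-E_j|\le\tfrac12E_j+\nu,\qquad\nu=\frac{\log^Cn}{n\sqrt K}.$$
The selected set $J$ has the same size as $S$, and $\sum_{J}\hat E_j\ge\sum_S\hat E_j$. Hence
$$\sum_{j\in J}E_j\ge\frac13\sum_{j\in S}E_j-\frac43u\nu. \tag{13}$$

**Contraction.** Apply (13) to the $\beta$-block. Use the second line of (11) once on $J$ and once on $S$, together with $\|(W_k\theta_k^\perp)_S\|^2\ge c\Phi_{\theta,k}$. This yields
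$$\frac1K\sum_k\|(W_k\theta_k^\perp)_J\|^2\ge c\Phi_\theta-C\rho^2(\Phi_\theta+\Phi_\beta)-Cu\nu.$$
The same argument applies to the $\theta$-block, using the third line of (11). By Lemma 8, the values after the round satisfy
$$\begin{aligned}
\Phi_\theta^+&\le(1-c)\Phi_\theta+C\rho^2(\Phi_\theta+\Phi_\beta)+Cu\nu,\\
\Phi_\beta^+&\le(1-c)\Phi_\beta+C\Phi_\theta+C\rho^2\Phi_\beta+Cu\nu.
\end{aligned}$$
Take $\alpha=c/(4C)$, with the constants in this display. For large $n$,
$$\Phi_\theta^++\alpha\Phi_\beta^+\le(1-c/2)(\Phi_\theta+\alpha\Phi_\beta)+C'u\nu.$$
After $\lceil\log^2n\rceil$ rounds, we obtain $\Phi_\theta+\Phi_\beta\le Cu\nu$. Combining this with (12), or using (12) alone when $R=0$, Lemma 8 shows that in the final step
$$\frac1K\sum_k\|e_k\|^2\le\frac{\bar u\log^Cn}{n\sqrt K}. \tag{14}$$

**The expansion.** By Lemma 7 and (14), the variable $K^{-1}\sum_k\{\tilde\tau_k-\mathbb P_{I_*}\psi(Z_k;\eta_k)\}$ has conditional mean at most $\bar u\log^Cn/\sqrt{nN}$ in absolute value. By (6), its deviation from this mean is $\prec\rho/\sqrt N$. A union bound over all rounds, sites and coordinates proves (4).

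**Asymptotic normality.** Suppose that $\min(u,s\sqrt K)\log^{C_1}n=o(\sqrt n)$. Since $n^{1-\zeta}\ge\sqrt n$, we have $\bar u=\min(u,s\sqrt K)$ for large $n$. The right side of (4) is then $o(N^{-1/2})$.

The variables $\psi(Z_{ki};\eta_k)$ are independent, have means $\tau_k$ by Assumption 4, and have bounded fourth moments. Lyapunov's theorem applies, and $n_1/n\to1$. Given the pilots, $\hat V$ has mean $V+O(\rho)$ and variance $O(1/N)$. Slutsky's theorem completes the proof of Theorem 3.

For Corollary 4, the centered average in (4) has variance at most $C/N$, uniformly over the class. This gives the upper bounds. The condition $s\log p\log N\le n/3$ holds for large $n$, so Theorem 1 gives the lower bounds. ∎

## References

S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, 2018.

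H. Battey, J. Fan, H. Liu, J. Lu, and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics*, 2018.

T. Cai, M. Liu, and Y. Xia. Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association*, 2022.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 2017.

T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 2004.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

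R. Duan, Y. Ning, and Y. Chen. Heterogeneity-aware and communication-efficient distributed statistical inference. *Biometrika*, 2022.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.

L. Han, J. Hou, K. Cho, R. Duan, and T. Cai. Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313, 2021.

V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. *IEEE Transactions on Information Theory*, 2024.

M. Liu, Y. Xia, K. Cho, and T. Cai. Integrative high dimensional multiple testing with heterogeneity under data sharing constraints. *Journal of Machine Learning Research*, 2021.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 2012.

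K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.

R. Mitra and C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electronic Journal of Statistics*, 2016.

W. K. Newey and J. R. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

Y. Ning, S. Peng, and K. Imai. Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. *Biometrika*, 2020.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

Z. Tan. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Annals of Statistics*, 2020.

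J. Tong, J. Hu, G. Hripcsak, Y. Ning, and Y. Chen. DisC²o-HD: Distributed causal inference with covariates shift for analyzing real-world high-dimensional data. *Journal of Machine Learning Research*, 26, 2025.

J. A. Tropp, A. C. Gilbert, and M. J. Strauss. Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing*, 2006.

R. Xiong, A. Koenecke, M. Powell, Z. Shen, J. T. Vogelstein, and S. Athey. Federated causal inference in heterogeneous observational data. arXiv:2107.11732, 2021.
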